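\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Second-order achievability for pure-loss bosonic channels\\ by Gram--Schmidt decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde, Renes, and Guha proved a one-shot coding theorem for channels with classical inputs and pure-state outputs in a separable Hilbert space. From it they deduced a second-order lower bound on the code size for the pure-loss bosonic channel under a mean photon-number constraint. We give a short, elementary proof of both results. The receiver orthogonalizes the codewords in order and measures in the resulting basis. The error probability of a codeword is then exactly its weight on the span of the earlier codewords, and a dimension count bounds the average of this weight. The one-shot argument needs nothing beyond the spectral decomposition of the average output state. It controls the maximal error probability and improves the constant in the original theorem.
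\end{abstract}

\section{Introduction}

The coding theorem for classical communication over quantum channels was first proved for pure signal states. Hausladen \textit{et al}.~\cite{HJSWW96} showed that a random code, decoded by a square-root measurement, attains the entropy of the average state. Holevo \cite{Hol98} and Schumacher and Westmoreland \cite{SW97} then treated mixed states. The pure-state case remains important in optics, because a coherent state stays pure under loss, and coherent states achieve the capacity of the pure-loss bosonic channel \cite{GGLMSY04}. Wilde, Renes, and Guha \cite{WRG16} refined the achievability of this capacity to second order in the blocklength. They project each codeword onto a spectral subspace, renormalize it, form a square-root measurement, and apply the Hayashi--Nagaoka operator inequality \cite{HN03} with an optimized parameter.

Several replacements for that inequality are now available, including the collision relative entropy method of Beigi and Gohari \cite{BG14} and the quantum union bound of Khabbazi Oskouei, Mancini, and Wilde \cite{OMW19}. The simplest earlier route to the result of \cite{WRG16} that we know goes through the work of Cheng \cite{Cheng23}. He bounds the error of the square-root measurement by that of a binary hypothesis test, using a trace inequality for noncommuting operators. One must still prove the trace inequality, and then construct and analyze a suitable test.

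For pure states, all of these steps can be omitted if one decodes by successive orthogonalization. This kind of decoder is not new. Winter \cite[Theorem~10 and Remark~11]{Win99} used one in his quantum version of Feinstein's greedy construction \cite{Fei54}, and Farkas \cite{Far07} applied the Gram--Schmidt procedure to the typical subspaces of a random code. Both finish with a dimension count, and theirs are the arguments closest to ours. They were aiming at the capacity, however, and their error estimates lose too much to give the second-order term. Our observation is that, if the pure codewords themselves are orthogonalized, with no preliminary projection, then the error probability is given by an identity that is linear in the transmitted state. It can therefore be averaged without any loss.

\section{Summary of Results}

Let $W$ be a channel with pure-state outputs, and let $\rho$ be its average output under any input distribution. Let $M^{\ast}(W,\varepsilon)$ be the largest size of a code with average error probability at most $\varepsilon$. For $0<\delta<\varepsilon<1$, we prove
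\begin{equation}
\log M^{\ast}(W,\varepsilon)\geq\underline{H}_{s}^{\varepsilon-\delta}(\rho)-\log(1/\delta),
\label{eq:one-shot}
\end{equation}
where $\underline{H}_{s}$ is the spectral inf-entropy defined below. The one-shot theorem of \cite{WRG16} is this statement with $\log(4\varepsilon/\delta^{2})$ in place of $\log(1/\delta)$. It follows from \eqref{eq:one-shot} because $4\varepsilon/\delta^{2}>1/\delta$.

For the pure-loss channel $\mathcal{N}_{\eta}$ of transmissivity $\eta$, with a mean of at most $N_{S}$ input photons per mode, we deduce that for fixed $\varepsilon\in(0,1)$ and large $n$,
\begin{equation}
\log M^{\ast}(\mathcal{N}_{\eta}^{\otimes n},N_{S},\varepsilon)\geq ng(\eta N_{S})+\sqrt{nv(\eta N_{S})}\,\Phi^{-1}(\varepsilon)-\tfrac{1}{2}\log n+O(1).
\label{eq:bosonic}
\end{equation}
Here $\Phi$ is the standard normal distribution function, and
\begin{equation}
g(x)\equiv(x+1)\log(x+1)-x\log x,\qquad v(x)\equiv x(x+1)\left[\log(1+1/x)\right]^{2},
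\end{equation}
with $g(0)=v(0)=0$. This is the main result of \cite{WRG16}, where the remainder is stated as $O(\log n)$.

Our contribution is the proof. For average error, the improved constant in \eqref{eq:one-shot} can also be obtained from \cite{Cheng23}, as Remark~\ref{rem:compare} explains.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:one-shot} proves \eqref{eq:one-shot}. Section~\ref{sec:memoryless} applies the Berry--Esseen theorem, as in \cite{WRG16}. Section~\ref{sec:bosonic} specializes to coherent states and finds a codebook that obeys the photon-number constraint.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Spectral inf-entropy}

Logarithms are in base two and Hilbert spaces are separable. Let $\rho$ be a density operator with nonzero eigenvalues $p_{Z}(z)$, listed with multiplicity, and let $Z$ have distribution $p_{Z}$. Write $\{\rho>t\}$ for the projector onto the eigenspaces with eigenvalue greater than $t$. For real $\gamma$ and $\varepsilon\in(0,1)$, set
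\begin{align}
F_{\rho}(\gamma)&\equiv\Tr\left[\rho\,\{\rho>2^{-\gamma}\}\right]=\Pr\{-\log p_{Z}(Z)<\gamma\},\\
\underline{H}_{s}^{\varepsilon}(\rho)&\equiv\sup\{\gamma:F_{\rho}(\gamma)\leq\varepsilon\}.
\end{align}
The function $F_{\rho}$ is left-continuous and increases from zero to one, so the supremum is finite and attained.

\subsection{Normal approximation}

The entropy $H(\rho)$ and the entropy variance $V(\rho)$ are the mean and variance of $-\log p_{Z}(Z)$. Let $T(\rho)$ be its third absolute central moment.

We use the Berry--Esseen theorem in the following form \cite{F71,Tyu10}. If $S_{n}$ is a sum of $n$ i.i.d.~random variables with mean $\mu$, variance $\sigma^{2}>0$, and third absolute central moment $T<\infty$, then $\Pr\{S_{n}\leq n\mu+t\sigma\sqrt{n}\}$ differs from $\Phi(t)$ by at most $T/(\sigma^{3}\sqrt{n})$ for every real $t$. The eigenvalues of $\rho^{\otimes n}$ are products of those of $\rho$. So, whenever $\mathbb{E}|\log p_{Z}(Z)|^{3}<\infty$,
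\begin{equation}
F_{\rho^{\otimes n}}\!\left(nH(\rho)+t\sqrt{nV(\rho)}\right)\leq\Phi(t)+\frac{B}{\sqrt{n}},\qquad B\equiv\frac{T(\rho)}{V(\rho)^{3/2}}.
\label{eq:BE}
\end{equation}
If $V(\rho)=0$, the left side vanishes and we take $B=0$.

\subsection{Pure-state channels and codes}

A pure-state classical-quantum (cq) channel is a measurable map $W:x\mapsto|\phi_{x}\rangle$ from an input alphabet, possibly continuous, to unit vectors. An input distribution $p_{X}$ has average output
\begin{equation}
\rho\equiv\mathbb{E}_{X\sim p_{X}}\,|\phi_{X}\rangle\langle\phi_{X}|.
\end{equation}
A code of size $M$ consists of inputs $x_{1},\ldots,x_{M}$ and positive semi-definite operators $\Lambda_{1},\ldots,\Lambda_{M}$ with $\sum_{m}\Lambda_{m}\leq I$. Adding $I-\sum_{m}\Lambda_{m}$ to any one of them gives a complete measurement and increases no error probability. The error probability of message $m$ is
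\begin{equation}
e_{m}\equiv1-\langle\phi_{x_{m}}|\Lambda_{m}|\phi_{x_{m}}\rangle.
\end{equation}
The average error probability is $p_{\mathrm{err}}\equiv\frac{1}{M}\sum_{m}e_{m}$, and the maximal error probability is $\max_{m}e_{m}$.

\section{One-shot coding by orthogonalization}
\label{sec:one-shot}

\begin{theorem}
\label{thm:main}
Let $W$ be a pure-state cq channel, let $p_{X}$ be an input distribution with average output $\rho$, and let $0<\delta<\varepsilon<1$. There is a code for $W$ with maximal error probability at most $\varepsilon$ whose size $M$ satisfies
\begin{equation}
\log M\geq\underline{H}_{s}^{\varepsilon-\delta}(\rho)-\log(1/\delta).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Decoding.} Given any inputs $x_{1},\ldots,x_{M}$, let $P_{m}$ be the projector onto the span of $|\phi_{x_{1}}\rangle,\ldots,|\phi_{x_{m}}\rangle$, with $P_{0}=0$. These spans are nested, so the operators
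\begin{equation}
\Lambda_{m}\equiv P_{m}-P_{m-1}
\label{eq:decoder}
\end{equation}
are positive semi-definite and sum to $P_{M}\leq I$.

\textbf{Error Analysis.} Since $P_{m}|\phi_{x_{m}}\rangle=|\phi_{x_{m}}\rangle$, we have
\begin{equation}
e_{m}=\langle\phi_{x_{m}}|P_{m-1}|\phi_{x_{m}}\rangle.
\label{eq:identity}
\end{equation}
Fix $x_{1},\ldots,x_{m-1}$ and average over $x_{m}\sim p_{X}$. For every real $\gamma$, this gives
\begin{equation}
\mathbb{E}_{x_{m}}\,e_{m}=\Tr[P_{m-1}\rho]\leq F_{\rho}(\gamma)+(m-1)2^{-\gamma},
\label{eq:key}
\end{equation}
because $\rho\leq\rho\,\{\rho>2^{-\gamma}\}+2^{-\gamma}I$ and $P_{m-1}$ is a projector of rank at most $m-1$.

\textbf{Codebook Construction.} Take $\gamma=\underline{H}_{s}^{\varepsilon-\delta}(\rho)$ and $M=\lceil\delta2^{\gamma}\rceil$. For $m\leq M$, the right side of \eqref{eq:key} is at most $(\varepsilon-\delta)+\delta=\varepsilon$. We can therefore choose $x_{1},\ldots,x_{M}$ in turn so that each $e_{m}\leq\varepsilon$. By \eqref{eq:identity}, later choices do not change $e_{m}$.
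\end{proof}

\begin{remark}
The codewords need not be linearly independent. If $|\phi_{x_{m}}\rangle$ lies in the span of its predecessors, then $\Lambda_{m}=0$ and both sides of \eqref{eq:identity} equal one. Otherwise $\Lambda_{m}$ projects onto the vector that the Gram--Schmidt procedure produces at step $m$. The decoder depends only on the ordered codebook, and the threshold $\gamma$ enters only in the analysis.
\end{remark}

\begin{remark}
\label{rem:compare}
What matters at second order is that $F_{\rho}(\gamma)$ has coefficient one in \eqref{eq:key}. The pure-state estimate of Burnashev and Holevo \cite{BH98} has coefficient two, which leads to $\Phi^{-1}(\varepsilon/2)$ in place of $\Phi^{-1}(\varepsilon)$. Farkas \cite[Lemma~3]{Far07} bounds the success probability from below by a square, with a similar loss, and Winter \cite{Win99} passes through the gentle measurement lemma. In \cite{WRG16}, the coefficient is brought close to one by tuning the Hayashi--Nagaoka parameter.

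Cheng's method \cite{Cheng23} does give coefficient one, for average error. It rests on the inequality
\begin{equation}
\Tr\left[R(R+S)^{-1/2}S(R+S)^{-1/2}\right]\leq\tfrac{1}{2}\Tr\left[R+S-|R-S|\right],\qquad R,S\geq0,
\end{equation}
on the concavity of its right side, and on the Holevo--Helstrom interpretation of that side as a testing error. To reach \eqref{eq:one-shot}, one then inserts the test made of the projected and renormalized vectors of \cite{WRG16} and bounds its two error probabilities. Equations \eqref{eq:identity} and \eqref{eq:key} replace this entire chain. The price is generality, since Cheng's bound also applies to mixed outputs.
\end{remark}

\section{Second-order rates for memoryless pure-state channels}
\label{sec:memoryless}

The channel $W^{\otimes n}$ maps a string of $n$ letters to the tensor product of their output vectors.

\begin{theorem}
\label{thm:memoryless}
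Let $W$, $p_{X}$, and $\rho$ be as in Theorem~\ref{thm:main}, and suppose that $\mathbb{E}|\log p_{Z}(Z)|^{3}<\infty$. For fixed $\varepsilon\in(0,1)$, as $n\rightarrow\infty$,
\begin{equation}
\log M^{\ast}(W^{\otimes n},\varepsilon)\geq nH(\rho)+\sqrt{nV(\rho)}\,\Phi^{-1}(\varepsilon)-\tfrac{1}{2}\log n+O(1).
\end{equation}
The same bound holds for maximal error probability.
\end{theorem}

\begin{proof}
For $n\geq(B+3)^{2}/\varepsilon^{2}$, define
\begin{equation}
\varepsilon_{n}\equiv\varepsilon-\frac{B+2}{\sqrt{n}},\qquad
\gamma_{n}\equiv nH(\rho)+\sqrt{nV(\rho)}\,\Phi^{-1}(\varepsilon_{n}),\qquad
M_{n}\equiv\left\lceil\frac{2^{\gamma_{n}}}{\sqrt{n}}\right\rceil,
\label{eq:parameters}
\end{equation}
and note that $\varepsilon_{n}\geq1/\sqrt{n}$. Apply \eqref{eq:key} to $W^{\otimes n}$ with the i.i.d.~input distribution, whose average output is $\rho^{\otimes n}$. By \eqref{eq:BE}, for every $m\leq M_{n}$ and every choice of the earlier codewords,
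\begin{equation}
\mathbb{E}_{x_{m}}\,e_{m}\leq\varepsilon_{n}+\frac{B}{\sqrt{n}}+\frac{1}{\sqrt{n}}=\varepsilon-\frac{1}{\sqrt{n}}.
\label{eq:slack}
\end{equation}
Choosing the codewords in turn gives a code of size $M_{n}$ with every $e_{m}\leq\varepsilon$. Since $\Phi^{-1}$ is differentiable at $\varepsilon$, we have $\Phi^{-1}(\varepsilon_{n})=\Phi^{-1}(\varepsilon)+O(1/\sqrt{n})$. Hence
\begin{equation}
\log M_{n}\geq\gamma_{n}-\tfrac{1}{2}\log n=nH(\rho)+\sqrt{nV(\rho)}\,\Phi^{-1}(\varepsilon)-\tfrac{1}{2}\log n+O(1),
\label{eq:size}
\end{equation}
as required.
\end{proof}

The spare $1/\sqrt{n}$ in \eqref{eq:slack} will pay for the photon-number constraint.

\section{Application to the Pure-Loss Channel}
\label{sec:bosonic}

The pure-loss channel $\mathcal{N}_{\eta}$ maps the coherent state $|\alpha\rangle=e^{-|\alpha|^{2}/2}\sum_{j\geq0}\alpha^{j}|j\rangle/\sqrt{j!}$, which has mean photon number $|\alpha|^{2}$, to $|\sqrt{\eta}\alpha\rangle$. Suppose that $N\equiv\eta N_{S}>0$, and draw $\alpha\in\mathbb{C}$ with density $e^{-|\alpha|^{2}/N_{S}}/(\pi N_{S})$. Then $|\alpha|^{2}$ is exponentially distributed, with mean $N_{S}$ and variance $N_{S}^{2}$. Integration in polar coordinates shows that the average output is the thermal state
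\begin{equation}
\theta(N)=\sum_{j=0}^{\infty}\frac{N^{j}}{(N+1)^{j+1}}|j\rangle\langle j|.
\end{equation}
For this state, $Z$ is geometric with mean $N$ and variance $N(N+1)$, and
\begin{equation}
-\log p_{Z}(Z)=\log(N+1)+Z\log(1+1/N).
\end{equation}
Thus $H(\theta(N))=g(N)$, $V(\theta(N))=v(N)$, and all moments are finite. Section~\ref{sec:memoryless} therefore applies, and it remains to control the photon number.

\subsection{Mean photon-number constraint}

A code on $n$ modes obeys the mean photon-number constraint if the expected total photon number of its input, averaged over the messages, is at most $nN_{S}$. Let $M^{\ast}(\mathcal{N}_{\eta}^{\otimes n},N_{S},\varepsilon)$ be the largest size of such a code with $p_{\mathrm{err}}\leq\varepsilon$.

\begin{theorem}
\label{thm:bosonic}
Fix $\eta\in[0,1]$, $N_{S}\in[0,\infty)$, and $\varepsilon\in(0,1)$. Then \eqref{eq:bosonic} holds as $n\rightarrow\infty$, and it is achieved by codewords that are products of coherent states.
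\end{theorem}

\begin{proof}
If $\eta N_{S}=0$, a single vacuum codeword suffices. Otherwise, leave the last mode in the vacuum and code on the remaining $k=n-1$ modes. Let $M_{k}$ be given by \eqref{eq:parameters} with $\rho=\theta(N)$. Draw $M_{k}$ codewords whose entries are all independent with the Gaussian density above, and decode by \eqref{eq:decoder}. By \eqref{eq:slack}, $\mathbb{E}\,p_{\mathrm{err}}\leq\varepsilon-1/\sqrt{k}$.

The mean photon number of this codebook is a random variable with expectation $kN_{S}$ and variance $kN_{S}^{2}/M_{k}$. Let $A$ be the event that it exceeds $nN_{S}=kN_{S}+N_{S}$. Chebyshev's inequality gives $\Pr\{A\}\leq k/M_{k}$. This is at most $1/\sqrt{k}$ for large $k$, since $M_{k}$ grows exponentially. Therefore
\begin{equation}
\mathbb{E}\left[p_{\mathrm{err}}+\mathbf{1}_{A}\right]\leq\varepsilon<1.
\label{eq:select}
\end{equation}
Some codebook has $p_{\mathrm{err}}+\mathbf{1}_{A}\leq\varepsilon$, so it obeys the constraint and has $p_{\mathrm{err}}\leq\varepsilon$. Its size satisfies \eqref{eq:size} at blocklength $k$, and replacing $k$ by $n$ changes that bound by $O(1)$.
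\end{proof}

\begin{remark}
As in \cite{WRG16}, a blocklength of order $1/\varepsilon^{2}$ suffices for the construction. We needed only $k\geq(B+3)^{2}/\varepsilon^{2}$ and $M_{k}\geq k^{3/2}$. The first condition gives $\varepsilon_{k}\geq1/\sqrt{k}$, so that $\Phi^{-1}(\varepsilon_{k})\geq-\sqrt{\ln k}$ by the bound $\Phi(-t)\leq e^{-t^{2}/2}$ for $t\geq0$. The second condition then holds once $k$ exceeds a constant depending only on $N$.
\end{remark}

\subsection{Other photon-number constraints}

Two variants follow from \eqref{eq:slack} in the same way. In both we assume $\eta N_{S}>0$, take $n$ large, and code on all $n$ modes.

First, \cite{WRG16} also considers the occupation constraint of Wilde and Winter \cite{WW14}. It requires the probability $Q$ of finding more than $\lceil nN_{S}\rceil$ photons in the average input state to be exponentially small. Fix $\Delta\in(0,N_{S})$ and draw the codewords with $N_{S}-\Delta$ in place of $N_{S}$. Then $\mathbb{E}\,Q$ is the probability that a sum of $n$ independent geometric variables of mean $N_{S}-\Delta$ exceeds $\lceil nN_{S}\rceil$. By the Chernoff bound, $\mathbb{E}\,Q\leq e^{-2an}$ for some $a>0$. By Markov's inequality, the event $A=\{Q>e^{-an}\}$ has probability at most $e^{-an}\leq1/\sqrt{n}$, and so \eqref{eq:select} holds again. Thus the right side of \eqref{eq:bosonic}, with $N_{S}-\Delta$ in place of $N_{S}$, is achievable under this constraint. The corresponding bound in \cite{WRG16} has the same reduction in photon number, together with a smaller argument of $\Phi^{-1}$.

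Second, if mixed input states are allowed, the right side of \eqref{eq:bosonic} is achievable with both the error bound and the mean photon-number constraint imposed on every message. For a Gaussian codeword $\boldsymbol{\alpha}_{m}\in\mathbb{C}^{n}$, the ratio $r_{m}\equiv\Vert\boldsymbol{\alpha}_{m}\Vert^{2}/(nN_{S})$ has mean one and variance $1/n$, so $\mathbb{E}|r_{m}-1|\leq1/\sqrt{n}$. By \eqref{eq:slack}, we can choose $M_{n}$ codewords in turn with $e_{m}+|r_{m}-1|\leq\varepsilon$. We now mix with the vacuum, as in \cite{WW14}. To send $m$, transmit $|\boldsymbol{\alpha}_{m}\rangle$ with probability $q_{m}\equiv1/\max\{1,r_{m}\}$ and the vacuum otherwise. The mean photon number is $q_{m}r_{m}nN_{S}\leq nN_{S}$, and the error probability is at most $e_{m}+(1-q_{m})\leq e_{m}+|r_{m}-1|\leq\varepsilon$.

\section{Conclusion}

The one-shot theorem of \cite{WRG16} follows from the identity \eqref{eq:identity} and the fact that $m-1$ vectors span at most $m-1$ dimensions. The Berry--Esseen theorem and Chebyshev's inequality then give the second-order bound for the pure-loss channel.

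We have addressed achievability only. Under a mean photon-number constraint alone there is no strong converse \cite{WW14}, so \eqref{eq:bosonic} has no matching upper bound. Mahmood, Wagner, and Wilde \cite{MWW26} recently determined the exact second-order term when the photon-number variance is constrained as well. Nor is our logarithmic term optimal in general: for finite-dimensional pure-state channels with positive dispersion, Baghali Khanian \textit{et al}.~\cite[Theorem~2.11]{BHLSS26} show that the true coefficient of $\log n$ is zero. It would be interesting to reach that coefficient by an equally short argument, and to find an optical implementation of the measurement \eqref{eq:decoder}.

\end{document}
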